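\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathfrak{o}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fj}{\mathfrak{j}}
\newcommand{\fm}{\mathfrak{m}}

\begin{document}

\title{Constant density forces plateaus:\\ a staircase theorem for the scale-dependent intrinsic dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimates of the Intrinsic Dimension (ID) change with the scale. One remedy is to trust them only in neighbourhoods where the density is constant, and its usual justification presupposes a manifold. We show that constant density produces the expected structure by itself. For an arbitrary Radon measure or finite dataset in $\R^D$, we measure the density variation in a neighbourhood by a number $\Delta$, which compares the masses of balls of equal radius and involves no dimension. At relative scales between a positive power of $\Delta$ and $1/4$, we prove that the pooled binomial ID follows a staircase with integer plateaus and at most $2D$ transitions. The error decays as a power of the scale ratio to the nearest transition or end of the range, with constants depending only on $D$. The number $2D$ is optimal. In particular, the volume function of every uniformly distributed measure is, up to a factor depending only on $D$, piecewise monomial with at most $2D+1$ pieces. These constants are not effective. We also prove an effective version with $O(D^2)$ transitions, and show that outside a set of scales of controlled average length the plateau height is the dimension seen by local principal components. For a finite random sample the results are informative only when $\Delta$ is very small in terms of $D$.
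\end{abstract}

\section{Introduction}

The Intrinsic Dimension (ID) of a dataset is usually read from a curve. One computes an estimate at many scales and looks for a plateau, lying above the scale of the noise and below that of the curvature \citep{gp,facco,denti}. Guarantees for this practice start from a model in which the plateau is already present. The data are assumed to lie on or near a manifold, and an estimator is shown to recover its dimension in a suitable regime; see, e.g., \citet{little} and \citet{ong}.

\citet{dinoia} proposed a criterion that can be checked on the data: the ID is meaningful at scales below which the density is constant. Their estimator, ABIDE, alternates between the binomial estimator of \citet{macocco} and the test of \citet{rodriguez}, which compares the densities around neighbouring points. Their analysis also assumes a manifold, so the basic question about the criterion is left open. Constant density says that different \emph{points} see the same amount of mass. A plateau says that different \emph{scales} see the same growth exponent. Why should the first imply the second?

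In geometric measure theory, a measure that gives the same mass $f(r)$ to all balls of radius $r$ centred on its support is called \emph{uniformly distributed}. If $f$ is an exact power, the exponent is an integer \citep{marstrand}; see \citet{cpt} for a quantitative result in this direction. In general, $f$ is asymptotic to integer powers at $0$ and at $\infty$ \citep{preiss}, and the support is an analytic variety \citep{kp} which locally contains big pieces of Lipschitz graphs \citep{nimer}. These results give no bound, uniform over measures, on what happens at intermediate scales, which are the relevant ones for data. \citet{lp} ask what form $f$ can take, and note that very little is known when the ball masses agree only up to a fixed radius. The closest result we know concerns groups. \citet{tao} proved that the growth function of a group of polynomial growth is comparable to a piecewise monomial with boundedly many pieces, and \citet{tt} developed a sharp theory. Their proofs use the group law, which a dataset does not have.

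We answer the question for arbitrary measures in $\R^D$, with no manifold, noise model or symmetry. First, in a neighbourhood of nearly constant density the ID curve is a staircase with integer plateaus and at most $2D$ transitions, down to a scale that is a power of the density variation. The number $2D$ and the power-type lower limit are both optimal. Second, allowing $O(D^2)$ transitions makes all constants effective. Third, on average over points and scales, the plateau height is the number of variables needed to describe the data locally. All three statements are deterministic, so they apply to an observed point cloud as well as to a population.

Section~\ref{sec:meth} defines the quantities involved and states the results. Section~\ref{sec:ex} gives examples and proves optimality, and Section~\ref{sec:disc} discusses consequences and limitations. The theorems are proved in the Appendix.

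\section{Methodology}\label{sec:meth}

\subsection{The binomial ID curve}

Let $\mu$ be a Radon measure on $\R^D$. Write $B(x,r)$ for the closed Euclidean ball and $\mu_x(r)=\mu(B(x,r))$. A \emph{neighbourhood} is a ball $B(o,R)$ of positive mass. We take $R$ as the unit of length and $\mu(B(o,R))$ as the unit of mass, so that $R=1$ and $\mu(B(o,1))=1$. For $r>0$ and $0<\tau<1$ set
\[
F(r)=\int_{B(o,1)}\mu_x(r)\,d\mu(x),\qquad
\widehat d_\tau(r)=\frac{\log\big(F(\tau r)/F(r)\big)}{\log\tau}.
\]
If $\mu$ is the normalised counting measure of a dataset, $\widehat d_\tau(r)$ is the binomial estimator of \citet{dinoia} with radii $\tau r$ and $r$, pooled over the neighbourhood, except that each ball also counts its centre. We measure the distance from an integer plateau by the \emph{misfit}
\[
E(r)=\min_{d\in\{0,\dots,D\}}E_d(r),\qquad
E_d(r)=\sup_{1/2\le\tau\le1}\Big|\log\frac{F(\tau r)}{\tau^dF(r)}\Big|.
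\]

\subsection{Constant density without a dimension}

Computing a density requires a dimension, but comparing two densities does not, because one can compare the masses of two balls of equal radius. Define
\[
\delta(x)=\int_0^1|\mu_x(r)-F(r)|\,dr,\qquad
\Delta=\int_{B(o,2)}\delta(x)\,d\mu(x).
\]
We call $\Delta$ the \emph{discrepancy} of the neighbourhood. For a dataset with $k$ points in $B(o,R)$, in the original units,
\[
\Delta=\frac1{k^2R}\sum_{i:\,X_i\in B(o,2R)}\int_0^R|k_i(r)-\bar k(r)|\,dr,
\]
where $k_i(r)$ counts the points in $B(X_i,r)$ and $\bar k(r)$ is its mean over the $k$ points. Our only standing hypothesis is the following.

\begin{assumption}\label{as}
The discrepancy satisfies $\Delta<1$.
\end{assumption}

The discrepancy says nothing about scales that are too small. Define the \emph{resolution}
\[
\ell=\inf\{r>0:\ rF(r)\ge\sqrt\Delta\}.
\]
For $r\le2$, the ball $B(o,1)$ splits into at most $(6/r)^D$ sets of diameter at most $r$, so Cauchy--Schwarz gives $F(r)\ge(r/6)^D$. Also $F(r)\ge1$ for $r\ge2$. Hence
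\begin{equation}\label{eq:res}
\ell\le 6\,\Delta^{1/(2D+2)}.
\end{equation}

\subsection{The staircase theorem}

\begin{theorem}\label{thm:main}
There are $\alpha\in(0,1/2]$ and $C<\infty$, depending only on $D$, with the following property. For every neighbourhood satisfying Assumption~\ref{as} and $\ell^\alpha\le1/4$, there exist scales
\[
1=s_0\ge s_1\ge\dots\ge s_{2D}\ge s_{2D+1}=\ell^\alpha,
\]
integers $d_0,\dots,d_{2D}\in\{0,\dots,D\}$ and constants $A_0,\dots,A_{2D}>0$ such that
\begin{equation}\label{eq:main}
\Big|\log\frac{F(r)}{A_jr^{d_j}}\Big|\le C\,w_j(r),\qquad
w_j(r):=\Big(\frac{s_{j+1}}r\Big)^{\alpha}+\Big(\frac r{s_j}\Big)^{\alpha},
\end{equation}
whenever $s_{j+1}\le r\le s_j$ and $0<r\le1/4$.
\end{theorem}

If $\tau r$ and $r$ both lie in the $j$-th range, it follows that
\[
|\widehat d_\tau(r)-d_j|\le C\,\frac{w_j(\tau r)+w_j(r)}{|\log\tau|}.
\]
The two terms of $w_j$ play the roles of the noise bias and the curvature bias in the manifold model. Here they are deduced from constant density. We call $s_1,\dots,s_{2D}$ the \emph{transition scales}. Some of them may coincide, and consecutive plateaus may have the same height.

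If $\Delta=0$, the theorem covers all scales in $(0,1/4]$. It therefore applies to measures that are uniformly distributed only up to a fixed radius. In the global case we obtain the following.

\begin{corollary}\label{cor}
Let $\mu$ be a nonzero Radon measure on $\R^D$ with $\mu_x(r)=f(r)$ for all $x\in\operatorname{supp}\mu$ and $r>0$. Then \eqref{eq:main} holds for $f$ on all of $(0,\infty)$, with scales $\infty=s_0\ge s_1\ge\dots\ge s_{2D+1}=0$. In particular, $f$ is within a factor $e^{2C}$ of a piecewise monomial with integer exponents and at most $2D+1$ pieces.
\end{corollary}

The number $2D$ arises as follows. Constant density means that every kernel density estimate is nearly constant on the data, so each bandwidth supplies an equation that the data satisfy. As we zoom in, the equations collected so far define a local ring. Its embedding dimension and its Krull dimension both start at $D$ and never increase. We show that each transition lowers at least one of them.

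\subsection{Effective bounds and local flatness}

The constants of Theorem~\ref{thm:main} come from an ultraproduct and are not effective. The next two results have elementary proofs with computable constants.

\begin{theorem}\label{thm:eff}
There is an absolute constant $C$ such that, under Assumption~\ref{as} and for $0<\eta\le1/2$, the scales $r\in[\ell,1/4]$ with $E(r)>\eta$ can be covered by $(D+1)^2+1$ intervals of the form $[s,(2^D/\eta)^Cs]$.
\end{theorem}

Write $|S|_{\log}=\int_Sdr/r$. For $\Delta>0$, Theorem~\ref{thm:eff} and \eqref{eq:res} show that the scales with $E>\eta$ occupy a fraction at most
\begin{equation}\label{eq:frac}
C'D^3\,\frac{\log(2^D/\eta)}{\log(1/\Delta)}
\end{equation}
of the logarithmic length of $[\ell,1/4]$, with $C'$ absolute. Thus, once $\Delta$ is small enough, most resolved scales lie on an integer plateau.

To relate the plateau height to a number of variables, fix the kernel
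\[
\varphi(t)=\int_t^1(s-t)e^{-1/(1-s)}\,ds\quad(t<1),\qquad \varphi(t)=0\quad(t\ge1).
\]
It is smooth and convex, and strictly decreasing for $t<1$. With $u=(z-x)/r$, define the local second-moment matrix
\begin{equation}\label{eq:Q}
Q^\mu(x,r)=\frac{2\int\varphi''(|u|^2)\,uu^{\top}\,d\mu(z)}{\int|\varphi'(|u|^2)|\,d\mu(z)}.
\end{equation}
If $\mu$ is Lebesgue measure on an affine plane through $x$, integration by parts shows that $Q^\mu$ is the orthogonal projection onto the directions of that plane. Call $(x,r)$ \emph{$\eta$-flat} if, for some integer $d$, we have $E_d(r)\le\eta$ and $Q^\mu(x,r)$ is within $\eta$ in trace norm of an orthogonal projection of rank $d$.

\begin{theorem}\label{thm:flat}
Let Assumption~\ref{as} hold and put $G=\{x\in B(o,2):\delta(x)\le\sqrt\Delta\}$. Then $\mu(B(o,2)\setminus G)\le\sqrt\Delta$, and for $0<\eta\le1/2$,
\[
\int_{G\cap B(o,1)}\big|\{r\in[\ell,\tfrac14]:(x,r)\text{ is not $\eta$-flat}\}\big|_{\log}\,d\mu(x)
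\le CD^2\log(2^D/\eta)\,\mu(B(o,2)),
\]
where $C$ is an absolute constant.
\end{theorem}

An average over $x$ is needed. The cone of \citet{kowalski} is uniformly distributed, yet it is not flat at any scale around its vertex.

\section{Examples}\label{sec:ex}

\subsection{Manifolds, noise and random samples}

Suppose that near $o$ the measure $\mu$ has a continuous positive density on a $d$-dimensional $C^1$ submanifold through $o$. As $R\to0$, the normalised masses $\mu_x(r)$ converge to $r^d$ uniformly over the support in the neighbourhood, so $\Delta\to0$.

Next, start from a uniformly distributed measure and displace its mass arbitrarily by at most $\sigma\le R/4$. On the new support, $f(r-2\sigma)\le\mu_x(r)\le f(r+2\sigma)$, with $f=0$ at negative radii. A covering argument gives $f(2r)\le5^Df(r)$. Hence $\Delta\le C^D\sigma/R$ for any centre $o$ in the new support, with $C$ absolute.

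Finally, for an iid sample of size $n$ and a fixed neighbourhood, the empirical discrepancy differs from the population one by $O_P(n^{-1/2})$. Indeed, ball masses converge uniformly at this rate by the Vapnik--Chervonenkis theory, and the remaining integrals are averages of bounded iid terms.

\subsection{Optimality}

\begin{proposition}\label{prop:sharp}
Whatever the values of $\alpha>0$ and $C$, Theorem~\ref{thm:main} becomes false after either of the following changes.
\begin{itemize}
\item[(a)] Only $2D-1$ transition scales are allowed. It then fails even for finite datasets with $\Delta=0$.
\item[(b)] The lower limit $\ell^\alpha$ is replaced by a function of $\Delta$ that is $O(\Delta^N)$ for every $N$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) For large $M$, let
\[
\Lambda=\prod_{i=1}^D\big(M^{-i}\mathbb Z+\{0,M^{-D-i}\}\big).
\]
Take the dataset $\Lambda\cap B(0,3)$ and the neighbourhood $B(0,1)$. The isometry group of $\Lambda$ acts transitively on it, so $\Delta=\ell=0$. As $M\to\infty$, the suitably normalised counting measure of $M^i\Lambda$ converges weakly. For $1\le i\le D$ the limit is the Haar measure of a copy of $\mathbb Z\times\R^{D-i}$. For $D<i\le2D$ it consists of two equal atoms at distance $1$, one at the origin. In each case the limiting mass of $B(0,r)$ is a monomial for $r<1$ and exceeds that monomial for $r>1$. So no monomial matches it at the three radii $1/4$, $1/2$ and $3/2$.

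One of the $2D$ intervals $(M^{-i-1/2},M^{-i+1/2})$ contains none of the $2D-1$ transition scales. Along a subsequence it is the same $i$ for all $M$. The right side of \eqref{eq:main} then tends to $0$ at $M^{-i}/4$, $M^{-i}/2$ and $3M^{-i}/2$, a contradiction.

(b) On a coordinate axis, let $\mu$ be the law of $\sum_{i\ge1}\xi_i\gamma^i$, where the $\xi_i$ are independent fair bits and $\gamma$ is small. Use the neighbourhood $B(0,1)$. Two points whose digits first differ at place $i$ are at a distance in $\gamma^i[1-2\gamma,1+2\gamma]$. For $r$ outside these intervals, $\mu_x(r)$ is the same at all points of the support. Hence $\Delta\le8\gamma^2$, and the new lower limit is eventually below $\gamma^{2D+2}$. But $F(\gamma^i/4)=F(\gamma^i/2)=\frac12F(3\gamma^i/2)$ for $i=1,\dots,2D+1$. As $\gamma\to0$, the argument of (a) shows that $2D+1$ transition scales are needed.
\end{proof}

The heights $d_j$ need not be monotone. The vertices of a regular $N$-gon of radius $a$ have dimension $1$ for $a/N\ll r\ll a$, and dimension $0$ far outside this range. A product of such polygons is uniformly distributed, and its ball masses are comparable to the products of those of the factors. Hence every finite sequence of non-negative integers occurs as a sequence of plateau heights when $D$ is large enough.

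\section{Discussion}\label{sec:disc}

The results give the principle of \citet{dinoia} a foundation that does not rely on a manifold. If the density is constant to sufficient accuracy, integer plateaus must exist, and they fill all but a few ranges of the resolved scales. Conversely, a long range of scales without an integer plateau proves that the density varies.

They also qualify the principle. The largest scale of constant density need not lie on a plateau: a circle has $\Delta=0$ at every radius, including its transition. There may also be several plateaus of different heights. What constant density determines is the whole staircase. This suggests first selecting a neighbourhood by $\Delta$, which needs no preliminary ID, and then reporting the intervals of $[\ell,1/4]$ on which $E$ is small.

There are three limitations. The discrepancy compares all points and all radii in the neighbourhood, so it asks for more than the sequential two-point test in ABIDE, and we make no claim about the output of that algorithm. The bound \eqref{eq:frac} requires $\log(1/\Delta)$ to be at least of order $D^4$, which is out of reach for typical high-dimensional samples. Finally, we have no explicit value of $\alpha$. It would be interesting to combine the count $2D$ with effective constants, and to replace $D$ by a smaller quantity under additional assumptions.

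\appendix
\section*{Appendix}

\section{Theoretical guarantees}

Several ideas below have earlier sources. Treating kernel transforms as equations for the support is due to \citet{kp}. The barycentre inequality \eqref{eq:bary} and the use of a touching ball go back to \citet{marstrand} and \citet{preiss}, and quantitative touching arguments appear in \citet{tolsa} and \citet{nimer}. Passing to an ultraproduct to count growth regimes follows \citet{tao}. Monotonicity of Hilbert functions is a standard device in the resolution of singularities \citep{bennett}.

\paragraph{Notations and conventions.}
Assumption~\ref{as} is in force, and all scales $r$ are positive. We write $X\lesssim Y$ if $X\le C^DY$ with $C$ absolute, and $O(Y)$ for a quantity whose modulus is $\lesssim Y$. A positive number is \emph{small} if it is at most $c^D$, where the absolute constant $c$ is chosen to absorb the finitely many such factors in the argument at hand. A scale $r$ is \emph{admissible} if $16\ell\le r\le1/20$. The orthogonal projection onto a linear subspace $W$ is $\Pi_W$.

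We shall use the following observation twice:
\begin{equation}\label{eq:const}
\text{on an interval of scales where $E\le1/20$, the minimising integer is constant.}
\end{equation}
Indeed, let $r/\sqrt2\le r'\le r$ have minimisers $d$ and $d'$. Comparing the two power laws on $[r/2,r/\sqrt2]$ gives $|d-d'|\log\sqrt2\le4/20$, so $d=d'$.

\subsection{Kernel estimates}

Let $G$ be as in Theorem~\ref{thm:flat} and let $\nu$ be the restriction of $\mu$ to $G$. Write $\nu_x(r)=\nu(B(x,r))$. By Markov's inequality, $\mu(B(o,2)\setminus G)\le\sqrt\Delta$, so $G$ meets $B(o,1)$. If $|x-y|\le h$ then $|\delta(x)-\delta(y)|\le2h\,\mu_x(1+h)$, so $G$ is compact. For $x\in G\cap B(o,3/2)$,
\begin{equation}\label{eq:L1}
\int_0^{1/2}|\nu_x(r)-F(r)|\,dr\le2\sqrt\Delta.
\end{equation}
By monotonicity, for such $x$ and $r+h\le1/2$,
\begin{equation}\label{eq:shift}
F(r)\le\nu_x(r+h)+2\sqrt\Delta/h,\qquad \nu_x(r)\le F(r+h)+2\sqrt\Delta/h.
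\end{equation}
Since $F$ is right-continuous and non-decreasing, $\sqrt\Delta\le\ell F(r)$ for all $r\ge\ell$.

With $u=(z-x)/r$, put
\[
U_r(x)=\frac1{F(r)}\int\varphi(|u|^2)\,d\nu(z),\qquad
a(x,r)=\frac2{F(r)}\int|\varphi'(|u|^2)|\,d\nu(z).
\]
Let $Q=Q^\nu$ be defined by \eqref{eq:Q}. It is positive semidefinite. Differentiation gives
\[
b(x,r):=r\nabla U_r(x)=\frac2{F(r)}\int|\varphi'(|u|^2)|\,u\,d\nu(z),\qquad
H(x,r):=r^2\nabla^2U_r(x)=a\,(Q-I),
\]
and
\begin{equation}\label{eq:trace}
r\,\partial_r\log\big(a(x,r)F(r)\big)=\tr Q(x,r).
\end{equation}

\begin{lemma}\label{lem:basic}
We have $F(2r)\lesssim F(r)$ for $\ell\le r\le1/6$. Let $r$ be admissible, $p\in B(o,5/4)$ and $x,y\in G\cap B(o,5/4)$. Then
\[
\nu_p(r)\lesssim F(r)\lesssim\nu_x(r/2).
\]
In particular, $U_r(x)$ and $a(x,r)$ are both $\lesssim1$ and $\gtrsim1$, and $\|\nabla^jU_r(p)\|\lesssim C_jr^{-j}$ with $C_j$ depending only on $j$. Moreover,
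\begin{align}
|U_r(x)-U_r(y)|&\lesssim\ell/r,\label{eq:level}\\
|\langle b(x,r),y-x\rangle|&\lesssim|y-x|^2/r+\ell,\label{eq:bary}\\
|H(x,r)(y-x)|&\lesssim r|b(x,r)|+r|b(y,r)|+|y-x|^2/r.\label{eq:hess}
\end{align}
\end{lemma}

\begin{proof}
Fix $x'\in G\cap B(o,1)$. By \eqref{eq:shift}, $F(2r)\le\nu_{x'}(3r)+2F(r)$. The set $G\cap B(x',3r)$ is covered by $13^D$ balls of radius $r/2$ centred in it. By \eqref{eq:shift}, each has $\nu$-mass at most $5F(r)$. This proves the doubling bound.

If $B(p,r)$ contains a point $z\in G$, then $\nu_p(r)\le\nu_z(2r)\le F(3r)+2F(r)\lesssim F(r)$. Otherwise $\nu_p(r)=0$. In the other direction, $\nu_x(r/2)\ge F(r/4)-8\sqrt\Delta/r\ge F(r/4)/2\gtrsim F(r)$. The bounds on $U_r$, $a$ and the derivatives follow.

Since $F(r)U_r(x)=\int_0^r\nu_x(s)\,|\varphi'(s^2/r^2)|\,2sr^{-2}\,ds$, inequality \eqref{eq:L1} gives \eqref{eq:level}. Taylor's formula for $U_r$ then gives \eqref{eq:bary}, and Taylor's formula for $\nabla U_r$ gives \eqref{eq:hess}.
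\end{proof}

For a linear subspace $W$, call $(x,r)$ \emph{$W$-thin} if $|Q(x,r)e|\le1/2$ for every unit vector $e\perp W$. For such $e$, and $x,r$ as in Lemma~\ref{lem:basic},
\begin{equation}\label{eq:thin}
|Q(x,r)e|\lesssim\frac1{rF(r)}\int_{B(x,r)}\dist(z-x,W)\,d\nu(z).
\end{equation}

The next lemma says that data close to a plane either fill it uniformly, or are thinner than the plane somewhere.

\begin{lemma}\label{lem:hole}
Let $\lambda$ be small, $x\in G\cap B(o,11/10)$, $t\le1/20$ and $\ell\le\lambda^9t$. Let $W$ be a $k$-dimensional subspace with $\dist(z-x,W)\le\lambda^9t$ for all $z\in G\cap B(x,3t)$. Then at least one of the following holds.
\begin{itemize}
\item[(i)] For some $A>0$, $|\log(F(s)/(As^k))|\lesssim\lambda$ for all $s\in[\lambda^2t,t/2]$.
\item[(ii)] We have $k\ge1$, and $(y,\rho)$ is $W'$-thin for some $y\in G\cap B(x,2t)$, some $\rho\in[\lambda^7t,t]$ and some $(k-1)$-dimensional subspace $W'\subset W$.
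\end{itemize}
\end{lemma}

\begin{proof}
All scales in $[\lambda^7t,t]$ are admissible. Let $\mathbb D_s=(x+W)\cap B(x,s)$, with its $k$-dimensional volume $\omega_ks^k$. For $k=0$ we use counting measure.

Suppose first that every point of $\mathbb D_t$ is within $\lambda^4t$ of $G$. Put $\rho=\lambda^3t$. By \eqref{eq:level} and the gradient bound, $U_\rho=(1+O(\lambda))U_\rho(x)$ on $\mathbb D_t$. For $\rho\le s\le t$, Fubini's theorem gives
\[
(1+O(\lambda))\,\omega_ks^kU_\rho(x)F(\rho)=\int I_s\,d\nu,\qquad
I_s(z)=\int_{\mathbb D_s}\varphi(|z-p|^2/\rho^2)\,dp.
\]
Let $\gamma=\int_{\R^k}\varphi(|v|^2)\,dv\gtrsim\omega_k$. Then $I_s\le\gamma\rho^k$ everywhere and $I_s=0$ outside $B(x,s+\rho)$. On $G\cap B(x,s-\rho)$ we have $I_s=(1+O(\lambda))\gamma\rho^k$, because these points are within $\lambda^6\rho$ of $x+W$. With $A=\omega_kU_\rho(x)F(\rho)/(\gamma\rho^k)$, we get
\[
(1+O(\lambda))\,\nu_x(s-\rho)\le As^k\le(1+O(\lambda))\,\nu_x(s+\rho).
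\]
Now let $s\in[\lambda^2t,t/2]$ and use \eqref{eq:shift} with $h=\rho$. Its error term is at most $2(\ell/\rho)F(s)\le\lambda F(s)$. Hence $F(s)$ lies between $(1+O(\lambda))A(s-2\rho)^k$ and $(1+O(\lambda))A(s+2\rho)^k$. Since $\rho\le\lambda s$, this is (i).

Suppose instead that some $p\in\mathbb D_t$ has $\dist(p,G)>\lambda^4t$. Then $k\ge1$. Let $y\in G$ be nearest to $p$, so that $|y-x|\le2t$, and put $e=(p-y)/|p-y|$. Then $\dist(e,W)\le\lambda^5$. For $z\in G\cap B(y,t)$,
\begin{equation}\label{eq:touch}
\dist(z-y,W)\le2\lambda^9t,\qquad \langle z-y,e\rangle\le\frac{|z-y|^2}{2\lambda^4t},
\end{equation}
where the second bound follows from $|z-p|\ge|y-p|$. We also use that, whenever $\Pi_Wv\ne0$,
\begin{equation}\label{eq:cut}
\dist(\xi,W\cap v^\perp)\le\frac{|\langle\xi,v\rangle|+2|v|\dist(\xi,W)}{|\Pi_Wv|}\qquad(\xi\in\R^D).
\end{equation}
Put $\rho_1=\lambda^5t$ and $b=b(y,\rho_1)$.

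If $|\langle b,e\rangle|\le\lambda$, write $u=(z-y)/\rho_1$. By \eqref{eq:touch}, $\langle u,e\rangle\le\lambda$ on $G\cap B(y,\rho_1)$. The identity $|s|=2s_+-s$ then gives
\[
\int|\varphi'(|u|^2)|\,|\langle u,e\rangle|\,d\nu\lesssim\lambda F(\rho_1).
\]
The weight is bounded below on $B(y,\rho_1/2)$. By \eqref{eq:cut}, \eqref{eq:thin} and doubling, $(y,\rho_1/2)$ is $(W\cap e^\perp)$-thin.

If $|\langle b,e\rangle|>\lambda$, then $|\Pi_Wb|\ge\lambda-\lambda^5|b|\ge\lambda/2$. Put $\rho_2=\lambda^7t$. For $z\in G\cap B(y,\rho_2)$, inequality \eqref{eq:bary} gives $|\langle b,z-y\rangle|\lesssim\lambda^9t$. By \eqref{eq:cut}, $\dist(z-y,W\cap b^\perp)\lesssim\lambda\rho_2$. So $(y,\rho_2)$ is $(W\cap b^\perp)$-thin by \eqref{eq:thin}.
\end{proof}

\subsection{At most $2D$ transitions}

Alternative (i) with $t=2r$ implies $E(r)\lesssim\lambda$. We can therefore fix an absolute constant $c_0\le1/2$ such that, whenever $E(r)>0$, the number
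\[
\lambda(r)=c_0^D\min\{E(r),1\}
\]
is small and (i) is false for $\lambda=\lambda(r)$ and $t=2r$.

\begin{proposition}\label{prop:chain}
There is $L=L(D)\ge2$ such that no neighbourhood satisfying Assumption~\ref{as} has scales $r_1>\dots>r_{2D+1}$ with $\lambda_i:=\lambda(r_i)>0$ and
\begin{equation}\label{eq:chain}
r_1\le\lambda_1^L,\qquad r_{i+1}\le(\lambda_i\lambda_{i+1})^Lr_i\quad(1\le i\le2D),\qquad \ell\le r_{2D+1}^L.
\end{equation}
\end{proposition}

We use the following facts from commutative algebra \citep[Chapters 10, 12 and 13]{eisenbud}. For a Noetherian local ring $(S,\fm)$, the length of $S/\fm^{N+1}$ is, for large $N$, a polynomial in $N$ of degree $\dim S$. For a proper ideal $\fa$ of $K[Y]=K[Y_1,\dots,Y_D]$, the dimension of the polynomials of degree at most $N$ modulo $\fa$ is, for large $N$, a polynomial of degree $\dim K[Y]/\fa$. Completion preserves the dimension of a Noetherian local ring. Dividing such a ring by $h$ elements of its maximal ideal lowers its dimension by at most $h$. A prime of height $h$ in a Noetherian ring is minimal over an ideal generated by $h$ elements.

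\begin{proof}
Suppose that there is a counterexample for every integer $L$. Take the ultraproduct of these counterexamples along a non-principal ultrafilter \citep[see][]{goldblatt}. The data become internal objects over the hyperreals ${}^*\R$, inequalities \eqref{eq:chain} hold with $L$ infinite, and Lemmas~\ref{lem:basic} and~\ref{lem:hole} remain valid by transfer. Below, $N$, $M$, degrees of polynomials and orders of derivatives are ordinary integers.

\medskip\noindent\emph{Step 1: a field for each scale.} Let
\[
\OO_i=\{t\in{}^*\R:|t|\le\lambda_i^{-N}\text{ for some }N\},\qquad
\oo_i=\{t\in{}^*\R:|t|\le\lambda_i^{N}\text{ for all }N\}.
\]
Since $\lambda_i\le1/2$, the set $\OO_i$ is a convex subring containing $\R$, with maximal ideal $\oo_i$. So $K_i=\OO_i/\oo_i$ is an ordered field containing $\R$. A bar denotes reduction modulo $\oo_i$. Positive elements of $\OO_i\setminus\oo_i$ are called \emph{moderate}.

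Put $r_*=r_{2D+1}$, and call $t$ \emph{negligible} if $|t|\le r_*^N$ for all $N$. By \eqref{eq:chain}, $r_i\in\oo_i$, every element of $\OO_i$ is at most $1/r_*$ in modulus, and $\ell$ is negligible. Negligible numbers belong to every $\oo_i$.

An internal continuous function attains its maximum modulus on an internal compact set. So if all its values there lie in $\OO_i$, or in $\oo_i$, they have a common bound in that set. We use this without comment.

\medskip\noindent\emph{Step 2: two invariants.} Choose $x_0\in G\cap B(o,1)$. Given $x_{i-1}\in G$, let
\[
G_i=\{y\in\OO_i^D:\ x_{i-1}+r_iy\in G\}.
\]
This set contains $0$. We shall choose $y_i\in G_i$ and put $x_i=x_{i-1}+r_iy_i$. All points $x_{i-1}+r_iy$ with $y\in\OO_i^D$ are infinitely close to $x_0$, and $\rho r_i$ is admissible for every moderate $\rho$.

An \emph{equation of level $i$} is an internal smooth function $g$ on ${}^*\R^D$ with two properties. Its derivatives of every order, including order zero, take values in $\OO_i$ on $\OO_i^D$. Its values on $G_i$ are negligible. The equations form a module over $\OO_i[Y]$. By Lemma~\ref{lem:basic},
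\[
g_\rho(y)=U_{\rho r_i}(x_{i-1}+r_iy)-U_{\rho r_i}(x_{i-1})
\]
is an equation for every moderate $\rho$. Its gradient and Hessian at $y$ are $b/\rho$ and $H/\rho^2$, evaluated at $(x_{i-1}+r_iy,\rho r_i)$.

For $y\in G_i$, let $\fj(y)$ be the ideal of $K_i[[Y-\bar y]]$ generated by the reduced Taylor series at $y$ of all equations of level $i$. It lies in the maximal ideal $\fm$. Define
\[
\chi_y(N)=\dim_{K_i}\frac{K_i[[Y-\bar y]]}{\fj(y)+\fm^{N+1}},\qquad
m(y)=\chi_y(1)-1,\qquad
\kappa(y)=\dim\frac{K_i[[Y-\bar y]]}{\fj(y)}.
\]
Both $m(y)$ and $\kappa(y)$ are non-negative integers. Put $m_0=\kappa_0=D$, $m_i=m(y_i)$ and $\kappa_i=\kappa(y_i)$. We show that $y_i$ can be chosen with
\begin{equation}\label{eq:drop}
m_i+\kappa_i\le m_{i-1}+\kappa_{i-1}-1.
\end{equation}
Doing so for $i=1,\dots,2D+1$ gives the desired contradiction.

\medskip\noindent\emph{Step 3: zooming in preserves the equations.} Consider the polynomials $P\in\OO_i[Y]$ for which there is an equation $g$ of level $i$ such that $g-P$ and all its derivatives take values in $\oo_i$ on $\OO_i^D$. Their reductions form an ideal $\fa\subset K_i[Y]$. It vanishes on $\bar G_i$, and $\fa\subset\fj(y)$ for every $y\in G_i$. We claim that
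\begin{equation}\label{eq:zoom}
\dim K_i[Y]/\fa\le\kappa_{i-1},\qquad \fa\text{ contains $D-m_{i-1}$ independent linear forms.}
\end{equation}
This is trivial for $i=1$. For $i\ge2$, fix $N$ and put $J=\binom{N+D}D-\chi_{y_{i-1}}(N)$. Since the equations form a module over polynomials, there are equations $g^1,\dots,g^J$ of level $i-1$ whose reduced $N$-jets at $y_{i-1}$ are linearly independent. Some maximal minor of the matrix of jets is then invertible in $\OO_{i-1}$. By Cramer's rule there is $M$ such that, for every $c\in{}^*\R^J$, the $N$-jet of $\sum_\beta c_\beta g^\beta$ has norm at least $\lambda_{i-1}^M|c|$. Here polynomials carry the Euclidean norm of their coefficients.

Put $\sigma=r_i/r_{i-1}$ and $\tilde g_c(y)=\sum_\beta c_\beta g^\beta(y_{i-1}+\sigma y)$. Let $P_c$ be its Taylor polynomial of degree $N$ at $0$. Then $|P_c|\ge\sigma^N\lambda_{i-1}^M|c|$. So we can choose $J$ vectors $c$ whose polynomials $P_c$ are orthonormal, and each of these vectors satisfies
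\[
|c|\le\sigma^{-N}\lambda_{i-1}^{-M}\le r_*^{-N-1}.
\]
For $y\in\OO_i^D$ we have $|\sigma y|\le1$. By Taylor's formula, any fixed derivative of $\tilde g_c-P_c$ at $y$ is bounded, for some $M'$, by
\[
|c|\,\sigma^{N+1}\lambda_{i-1}^{-M'}(1+|y|)^{N+1}\le\sigma\lambda_{i-1}^{-M-M'}(1+|y|)^{N+1}.
\]
This lies in $\oo_i$, because $\sigma\le(\lambda_{i-1}\lambda_i)^L$. If $y\in G_i$, then $y_{i-1}+\sigma y\in G_{i-1}$, so $\tilde g_c(y)$ is negligible. Hence $\tilde g_c$ is an equation of level $i$ and $\bar P_c\in\fa$.

The $J$ polynomials $\bar P_c$ are orthonormal, hence independent. So the polynomials of degree at most $N$ modulo $\fa$ have dimension at most $\chi_{y_{i-1}}(N)$. Letting $N\to\infty$ gives the first part of \eqref{eq:zoom}. Taking $N=1$ gives the second, since $\fa$ vanishes at $0$. In particular,
\[
m(y)\le m_{i-1}\quad\text{and}\quad\kappa(y)\le\kappa_{i-1}\qquad\text{for every }y\in G_i.
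\]

\medskip\noindent\emph{Step 4: a nonzero barycentre lowers $m$.} Let $V\subset K_i^D$ be the linear span of $\bar G_i$, and $k=\dim V$. Choose $v_1,\dots,v_k\in G_i$ whose reductions form a basis of $V$, and let $W$ be their span over ${}^*\R$. Then $\dist(y,W)\in\oo_i$ for all $y\in G_i$. By Cramer's rule, the coefficients of the unit vectors of $W$ in this basis have a common bound in $\OO_i$. So $W\cap\OO_i^D$ reduces onto $V$.

Suppose that $b=b(x_{i-1}+r_iy,\rho r_i)\notin\oo_i^D$ for some $y\in G_i$ and some moderate $\rho$. The vector $b$ is an integral of vectors $(y'-y)/\rho$ with $y'\in G_i\cap B(y,\rho)$, against a total weight $a\lesssim1$. Hence $\bar b\in V\setminus\{0\}$. The linear part of $g_\rho$ at $y$ reduces to a nonzero multiple of $\langle\bar b,\cdot\rangle$. This form does not vanish on $V$, since $\langle\bar b,\bar b\rangle>0$ in an ordered field. The linear forms in $\fa$ do vanish on $V$. Therefore $m(y)\le m_{i-1}-1$, and $y_i=y$ satisfies \eqref{eq:drop}.

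From now on, assume that $b(x_{i-1}+r_iy,\rho r_i)\in\oo_i^D$ for all $y\in G_i$ and all moderate $\rho$.

\medskip\noindent\emph{Step 5: new equations appear at a Zariski dense set of points.} Call $y\in G_i$ \emph{sharp} if some element of $\fj(y)$ has nonzero restriction to $V$. Given any $y\in G_i$, apply Lemma~\ref{lem:hole} at $x_{i-1}+r_iy$, with the subspace $W$, $t=2r_i$ and $\lambda=\lambda_i$. Its hypotheses hold, and (i) is false by the definition of $\lambda_i$. So $k\ge1$, and there are $y'\in G_i$ with $|y'-y|\le4$ and a moderate $\rho$ such that $(x_{i-1}+r_iy',\rho r_i)$ is $W'$-thin for a hyperplane $W'$ of $W$. For a unit vector $e\in W$ orthogonal to $W'$, we get $\langle He,e\rangle\le-a/2$. So the second derivative of $g_\rho$ at $y'$ in the direction $e$ has nonzero reduction. Thus every point of $G_i$ is within distance $4$ of a sharp point.

We claim that a polynomial over $K_i$ which vanishes at the reductions of all sharp points vanishes on $V$. In the proof, $T,T_1,\dots,T_4\ge1$ are elements of $\OO_i$ that do not depend on $\rho$.

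Apply \eqref{eq:hess} to $x_{i-1}$ and the points $x_{i-1}+r_iv_\beta$. Since the barycentres lie in $\oo_i^D$, there is $T$ with $|(Q(x_{i-1},\rho r_i)-I)e|\le T/\rho$ for all unit $e\in W$ and all moderate $\rho$. Hence $\tr Q(x_{i-1},\rho r_i)\ge k-kT/\rho$. Integrating \eqref{eq:trace} gives
\[
F(\rho r_i)\gtrsim(\rho/T)^kF(Tr_i)\qquad\text{for moderate }\rho\ge T.
\]
By Lemma~\ref{lem:basic}, a maximal $3T$-separated subset of the internal set $G_i\cap B(0,\rho)$ therefore has $\gtrsim(\rho/T)^k$ points. Let $\Omega_\rho\subset W$ be the union of the unit balls of $W$ centred at their projections. These balls are disjoint, so
\begin{equation}\label{eq:vol}
\operatorname{vol}_k(\Omega_\rho)\ge\rho^k/T_1.
\end{equation}

Suppose that the claim fails for some polynomial. Its restriction to $V$ has degree $j\ge1$. Using orthonormal coordinates on $W$, lift this restriction to a polynomial $q$ on $W$ of degree $j$ with coefficients in $\OO_i$. Then $|q|\le1$ at the projection of every sharp point. Each point of $\Omega_\rho$ is within distance $5$ of such a projection, so $|q|\le T_2\rho^{j-1}$ on $\Omega_\rho$.

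The leading form of $q$ has nonzero reduction, so its modulus is moderate at some unit vector with ordinary real coordinates. On each line in that direction, factor $q$ over the complex numbers. The set where $|q|\le T_2\rho^{j-1}$ lies within $T_3\rho^{1-1/j}$ of the $j$ roots. Fubini's theorem gives $\operatorname{vol}_k(\Omega_\rho)\le T_4\rho^{k-1/j}$. For $\rho=\lambda_i^{-N}$ with $N$ large, this contradicts \eqref{eq:vol}. The claim follows.

\medskip\noindent\emph{Step 6: a generic sharp point lowers $\kappa$.} Let $\fp\subset K_i[Y]$ be the prime ideal of $V$. By Step 5, $\fa\subset\fp$. By \eqref{eq:zoom}, the height $h$ of $\fp/\fa$ satisfies $h+k\le\kappa_{i-1}$. Choose $p_1,\dots,p_h\in\fp$ such that $\fp$ is minimal over $\fa+(p_1,\dots,p_h)$. Localising at $\fp$, we find $M$ and a polynomial $q\notin\fp$ with
\[
q\,\fp^M\subset\fa+(p_1,\dots,p_h).
\]
By Step 5 there is a sharp point $y$ with $q(\bar y)\ne0$. Let $g\in\fj(y)$ have nonzero restriction to $V$. In $K_i[[Y-\bar y]]$ the polynomial $q$ is invertible, so the ideal $\fj(y)+(p_1,\dots,p_h)$ contains $\fp^M$ and $g$. The quotient by $\fp$ and $g$ is a power series ring in $k$ variables modulo a nonzero element of its maximal ideal, and has dimension $k-1$. Hence
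\[
\kappa(y)\le(k-1)+h\le\kappa_{i-1}-1,
\]
and $y_i=y$ satisfies \eqref{eq:drop}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\alpha=1/L$. Here $C_1,C_2,C_3$ depend only on $D$. To each $r\in[\ell^\alpha,1/4]$ with $E(r)>0$, attach the interval
\[
I(r)=[\lambda(r)^Lr,\ \lambda(r)^{-L}r].
\]
Consider those intervals that do not contain $1$. No $2D+1$ of them are pairwise disjoint, since their scales would satisfy \eqref{eq:chain}. Every finite subfamily can therefore be met by $2D$ points: repeatedly take the smallest right endpoint of an interval not yet met. By compactness of $[0,1]^{2D}$, some $2D$ points meet the whole family. Any of them below $\ell^\alpha$ can be raised to $\ell^\alpha$. Call the resulting points $s_1\ge\dots\ge s_{2D}$.

Fix $j$, and let $S_j$ be the set of positive $r\le1/4$ in $[s_{j+1},s_j]$. If $r\in S_j$ and $E(r)>0$, then $I(r)$ contains one of $s_0,\dots,s_{2D}$. So it contains $s_j$ or $s_{j+1}$, which gives $\lambda(r)\le w_j(r)$. Also $\ell\le r^2\le r/4$, so doubling bounds every $E_d(r)$ in terms of $D$. Hence $E\le C_1w_j$ on $S_j$.

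The function $w_j$ is convex in $\log r$, so $\{r\in S_j:C_1w_j(r)\le1/20\}$ is an interval. By \eqref{eq:const}, the minimising integer on it is a constant $d_j$. If the interval is empty, take $d_j=0$. On the rest of $S_j$, $w_j$ is bounded below and $E_{d_j}$ is bounded above. Thus $\Phi(r)=\log F(r)-d_j\log r$ satisfies
\[
|\Phi(\tau r)-\Phi(r)|\le C_2w_j(r)\qquad(r\in S_j,\ 1/2\le\tau\le1).
\]
Summing two geometric series over dyadic scales gives
\[
|\Phi(r)-\Phi(r')|\le C_3\big(w_j(r)+w_j(r')\big)\qquad(r,r'\in S_j).
\]
Let $r'$ run through a sequence along which $w_j(r')$ tends to its infimum on $S_j$, and let $\log A_j$ be a limit point of $\Phi(r')$. Then \eqref{eq:main} holds with $C=2C_3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Every neighbourhood has $\Delta=\ell=0$, and $F$ is a rescaling of $f$. Define $E$, $\lambda$ and $I(r)$ from $f$, for all $r>0$. If $2D+1$ of these intervals were pairwise disjoint, Proposition~\ref{prop:chain} would fail in a sufficiently large neighbourhood. So $2D$ points of $[0,\infty]$ meet all of them, and the rest of the preceding proof applies unchanged.
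\end{proof}

\subsection{Effective bounds}

\begin{lemma}\label{lem:orth}
Let $\theta$ be small and $x\in G\cap B(o,6/5)$. There are no admissible scales $r_1>\dots>r_{D+1}$ with $r_{i+1}\le\theta^3r_i$, $\ell\le\theta^3r_{D+1}$ and $|b(x,r_i)|\ge\theta/2$ for all $i$.
\end{lemma}

\begin{proof}
Let $i<j$. The vector $b(x,r_j)$ is an integral of vectors $(z-x)/r_j$ with $z\in G\cap B(x,r_j)$, against a total weight $\lesssim1$. By \eqref{eq:bary},
\[
|\langle b(x,r_i),b(x,r_j)\rangle|\lesssim r_j/r_i+\ell/r_j\le2\theta^3.
\]
After normalising the vectors, these inner products are $\lesssim\theta$, hence below $1/D$. The Gram matrix is strictly diagonally dominant. So we have $D+1$ independent vectors in $\R^D$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Let $\lambda=c^D\eta$, with $c$ a sufficiently small absolute constant, and let $\theta=\lambda^{20}$. We construct a sequence of states $(x,r,W)$ in which $x\in G$ and $(x,r)$ is $W$-thin. This condition is vacuous when $W=\R^D$. Start with $x\in G\cap B(o,1)$, $r=\lambda$ and $W=\R^D$. While $r\ge\ell/\theta^3$, make one of three moves.

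(I) If some $y\in G\cap B(x,r)$ has $|b(y,r)|>\theta$, move to $(y,\theta^3r,\R^D)$.

Otherwise, put $H=H(x,r)$ and $\widetilde W=(HW^\perp)^\perp$. Thinness gives $|He|\ge a/2\gtrsim1$ for unit $e\perp W$, so $\dim\widetilde W=\dim W$. By \eqref{eq:hess} and the symmetry of $H$,
\begin{equation}\label{eq:improve}
\dist(y-x,\widetilde W)\lesssim\theta r+|y-x|^2/r\qquad(y\in G\cap B(x,r)).
\end{equation}
So Lemma~\ref{lem:hole} applies to $\widetilde W$ with $t=\lambda^{10}r$.

(II) If alternative (ii) holds, move to the triple $(y,\rho,W')$ that it provides.

(III) If not, move to $(x,\lambda r,\widetilde W)$. This is a valid state by \eqref{eq:improve} and \eqref{eq:thin}. In this case alternative (i) gives $E(s)\le\eta$ whenever $2\lambda^{-10}s\in[\lambda r,r]$.

Each move displaces $x$ by at most $r$ and multiplies $r$ by a factor in $[\lambda^{60},\lambda]$. So all centres stay in $B(o,11/10)$. After a move of type (I) to a point $y$ at scale $r$, every later centre $x'$ is within $2\theta^3r$ of $y$. The Hessian bound then gives $|b(x',r)|\ge\theta/2$. By Lemma~\ref{lem:orth}, there are at most $D$ moves of type (I). A move of type (II) lowers $\dim W$ and a move of type (III) preserves it. So there are at most $D(D+1)$ moves of type (II).

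Now let $s\in[\ell,1/4]$ with $E(s)>\eta$. Then $2\lambda^{-10}s$ exceeds $\lambda$, or is below $\ell/\theta^3$, or lies in the interval of scales crossed by a move of type (I) or (II). This confines $s$ to at most $D^2+2D+2$ intervals, each of ratio at most $\lambda^{-60}\le(2^D/\eta)^C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
The bound on $\mu(B(o,2)\setminus G)$ was noted above. Let $\lambda=c^D\eta$, with $c$ a sufficiently small absolute constant, and let $\theta=\lambda^6$. Call $r$ \emph{regular} if $\ell/\theta^3\le r\le1/20$ and $E\le\lambda^2$ on $[\lambda^4r,r]$. By Theorem~\ref{thm:eff}, the irregular scales in $[\ell,1/4]$ have logarithmic length at most $CD^2\log(1/\lambda)$.

Fix a regular $r$ and $x\in G\cap B(o,1)$. By \eqref{eq:const} and summation over dyadic scales, there is an integer $k$ with
\begin{equation}\label{eq:power}
\big|\log\big(F(s)/F(r)\big)-k\log(s/r)\big|\le\lambda\qquad(\lambda^4r\le s\le r).
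\end{equation}
The numerator and denominator of $\tr Q(x,r)$ both have the form $\int\psi(|u|)\,d\nu$, with $\psi$ a fixed smooth function vanishing on $[1,\infty)$. By \eqref{eq:L1} and \eqref{eq:power},
\[
\int\psi(|u|)\,d\nu=-\int_0^1\psi'(s)\,\nu_x(sr)\,ds=F(r)\Big(-\int_0^1\psi'(s)\,s^k\,ds+O(\lambda)\Big).
\]
The main term is the value for a flat $k$-dimensional measure. Hence $\tr Q(x,r)=k+O(\lambda)$.

Put $\rho=\lambda^3r$ and, for $y\in G\cap B(o,6/5)$, let $T(y)=\{s\in[\ell/\theta^3,1/20]:|b(y,s)|>\theta\}$. Define
\[
p(x,r)=\frac1{F(\rho)}\int\varphi(|y-x|^2/\rho^2)\,\mathbf 1\{r\in T(y)\}\,d\nu(y).
\]
We claim that $(x,r)$ is $\eta$-flat if $r\notin T(x)$ and $p(x,r)\le U_\rho(x)/2$.

Under these conditions, the set $Z=\{y\in G\cap B(x,\rho):r\notin T(y)\}$ has $\nu(Z)\gtrsim F(\rho)$. By \eqref{eq:hess}, $|(Q(x,r)-I)(y-x)|\lesssim\lambda^3\rho$ for $y\in Z$. Let $W$ be spanned by the eigenvectors of $Q(x,r)$ whose eigenvalues are within $\lambda$ of $1$. Then $Z$ lies within $O(\lambda^2\rho)$ of $x+W$. So it is covered by $\lesssim\lambda^{-\dim W}$ balls of radius $\lambda\rho$ centred in $Z$. By Lemma~\ref{lem:basic} and \eqref{eq:power},
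\[
F(\rho)\lesssim\lambda^{-\dim W}F(\lambda\rho)\lesssim\lambda^{k-\dim W}F(\rho).
\]
Since $\lambda$ is small, $\dim W\ge k$. Thus $Q(x,r)$ is positive semidefinite, has at least $k$ eigenvalues within $\lambda$ of $1$, and has trace $k+O(\lambda)$. It is therefore within $O(\lambda)$ in trace norm of a projection of rank $k$. Replacing $\nu$ by $\mu$ adds mass at most $\sqrt\Delta\le\lambda F(r)$, which changes the matrix by $O(\lambda)$. Together with \eqref{eq:power}, this proves the claim.

It remains to count the exceptions. By \eqref{eq:level}, $U_\rho$ varies by a factor at most $2$ on $G\cap B(o,5/4)$. Markov's inequality and the symmetry of the kernel give
\[
\nu\{x\in B(o,1):p(x,r)>U_\rho(x)/2\}\le4\,\nu\{y\in B(o,6/5):r\in T(y)\}.
\]
By Lemma~\ref{lem:orth}, every geometric progression of ratio $\theta^3$ meets $T(y)$ in at most $D$ points. Hence $|T(y)|_{\log}\le3D\log(1/\theta)$. Integrating against $dr/r$, the regular scales contribute at most $15D\log(1/\theta)\,\mu(B(o,2))$ to the integral in the theorem. Adding the irregular scales, and using $\mu(B(o,2))\ge1$, completes the proof.
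\end{proof}

\end{document}
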